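# Inner-Loop Variance Reduction for Meta-Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Reptile adapts to a task by taking $K$ stochastic gradient steps on a support set of $n$ points. Variance reduction inside this loop has been reported to be ineffective, and the failure has been attributed to $K$ being small. We determine how large $K$ has to be. When $K\ll n$, no procedure using as many points as Reptile can improve its worst-case squared error by more than about $7.6\%$, and STORM makes this error larger for every $K$. When $K\ge n$, we give an inner loop that has exactly the mean of Reptile, uses $O(K)$ gradients, and has variance $\tilde O(\sigma^2/K^2+n^2G^2/K^3)$ instead of $\Theta(\sigma^2/K)$. Here $\sigma^2$ bounds the gradient noise and $G$ bounds the initial task gradient. Lower bounds against all randomized algorithms show that the better of this method and Reptile is optimal up to logarithmic factors.

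## 1. Introduction

Gradient-based meta-learning (Finn et al., 2017) looks for an initialization from which new tasks are learned quickly. Reptile (Nichol et al., 2018) runs $K$ steps of SGD on a task and moves the initialization toward the result. Its update is noisy because both the tasks and the data within each task are sampled.

Yang & Kwok (2022) compare two places where this noise might be reduced. Their VR-Reptile applies STORM (Cutkosky & Orabona, 2019) in the outer loop, and trains faster than Reptile. Two methods that act in the inner loop, Reptile+STORM and VFML (Wang et al., 2021), do not. Their explanation is that the inner loop is too short for variance reduction to take effect.

This suggests a question that does not seem to have been studied: *how long must the inner loop be before its variance can be reduced without changing what Reptile learns, and how much can then be gained?* Convergence rates for optimization do not answer it. The inner loop stops far from a minimizer, and its mean depends on the noise along the way. Suppressing that noise changes the quantity being estimated.

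In this paper, we answer the question for the step size $\alpha=1/(KM)$ suggested by Yang & Kwok, where $M$ is the smoothness constant. For example, when $G$ and $\sigma$ are comparable, the smallest worst-case squared error attainable with $O(K)$ gradients is, up to logarithmic factors,

$$
\frac{\sigma^2}{K}\quad(K\ll n),\qquad \frac{\sigma^2n^2}{K^3}\quad(n\le K\le n^2),\qquad \frac{\sigma^2}{K^2}\quad(n^2\le K\le 2^{n/3}).
$$

There are three contributions: (i) an inner loop that keeps the mean of Reptile exactly and reduces its variance by a factor of up to nearly $K$; (ii) matching lower bounds, with the exact constant when $K\ll n$; and (iii) proofs that placing STORM, SVRG or SARAH in the inner loop does not achieve this gain.

## 2. Related works

### 2.1. Meta-learning

Fix an initialization $w$ and a task with support losses $\ell_1,\dots,\ell_n$ and average loss $\mathcal L$, where $n\ge2$. Reptile draws $K\ge 2$ indices $\xi_1,\dots,\xi_K$ independently and uniformly, and iterates $u_k=u_{k-1}-\alpha\nabla\ell_{\xi_k}(u_{k-1})$ from $u_0=w$. Write

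$$
x_k=(w-u_k)/\alpha,\qquad g_i(x)=\nabla\ell_i(w-\alpha x),\qquad \bar g=\tfrac1n\textstyle\sum_i g_i .
$$

The inner loop, its update $c$ and its mean update $\bar c$ are then

$$
x_0=0,\qquad x_k=x_{k-1}+g_{\xi_k}(x_{k-1}),\qquad c=x_K/K,\qquad \bar c=\mathbb Ec. \tag{1}
$$

Yang & Kwok (2022, Eq. (3)) split the variance of the update into a data-sampling term, $\mathbb E\|c-\bar c\|^2$, and a task-sampling term, the variance of $\bar c$ across tasks. An inner loop that preserves $\bar c$ cannot change the second term, so we study the first. It is the whole variance when every task takes part in each outer iteration.

They also regard $\bar c$ as the gradient of an implicit loss. Such a loss need not exist (Charles & Rush, 2022), and we do not use it.

### 2.2. Variance Reduction in Optimization and Simulation

SVRG (Johnson & Zhang, 2013) and SARAH (Nguyen et al., 2017) correct stochastic gradients using occasional full gradients. STORM needs no full gradient. Reptile+STORM (Yang & Kwok, 2022, Algorithm 6) sets $x_k=x_{k-1}+m_k$, where $m_1=g_{\xi_1}(0)$ and

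$$
m_k=g_{\xi_k}(x_{k-1})+(1-\gamma_k)\big(m_{k-1}-g_{\xi_k}(x_{k-2})\big). \tag{2}
$$

VFML instead mixes each stochastic gradient with a vector shared by all tasks. This changes the mean update of a task even for linear losses.

The closest results concern simulation. Heinrich & Milla (2008) study the randomized complexity of initial value problems. Hu et al. (2021) give optimal variance-reduced simulation of underdamped Langevin dynamics for finite sums, and our $n^2/K^3$ term is the analogue of their rate. In both works, the target dynamics use the exact drift. Our target is the mean of the subsampled dynamics, which requires a different algorithm and produces the additional $\sigma^2/K^2$ regime.

We use several known tools: SVRG-type anchors, multilevel Monte Carlo (Giles, 2008), the randomized Euler scheme (Stengle, 1990), and the hidden-bump method for lower bounds (Bakhvalov, 1959). The lower bound in Theorem 3.8 adapts the minimax property of the sample mean in finite populations (Bickel & Lehmann, 1981).

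## 3. Variance Reduction in the Inner Loop

An *inner procedure* is a randomized algorithm that adaptively chooses pairs $(i,u)$, receives $\nabla\ell_i(u)$, and outputs an estimate $\hat c$. Its error is $\mathbb E\|\hat c-\bar c\|^2$. It is *mean-preserving* if $\mathbb E\hat c=\bar c$ on every task. Our upper bounds use mean-preserving procedures, while our lower bounds also cover biased ones.

### 3.1. Proposed Algorithm

The proposed method, IVR-Reptile (inner-variance-reduced Reptile), is shown in Algorithm 1. It first stores all $n$ gradients at a few anchors along a deterministic path. For any index sequence $\xi$, this table gives a noisy path

$$
\tilde x_k=\sum_{j\le k}g_{\xi_j}(y_j),
$$

where $y_j$ is the anchor for step $j$. This path costs no further gradients, and its mean is known. It remains to estimate the mean of $x_K-\tilde x_K$. Algorithm 2 approximates this difference with one gradient per $2^l$ steps, and the levels $l$ are combined so that their biases cancel.

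**Algorithm 1** IVR-Reptile (one task).

1. **Input:** $w$, $\alpha$, $K$, and an integer budget $Q\ge\max\{K,n\}$.
2. Set $h=\lceil nK/Q\rceil$, $J=\lfloor\log_2K\rfloor$ and $\bar x_0=0$.
3. **For** $k=1,\dots,K$:
   - set $y_k=\bar x_{h\lfloor(k-1)/h\rfloor}$;
   - if $h$ divides $k-1$, evaluate and store $g_1(y_k),\dots,g_n(y_k)$;
   - set $\bar x_k=\bar x_{k-1}+\bar g(y_k)$.
4. **For** $l=0,\dots,J$:
   - set $N_l=\lceil 2^lQ/(K(J+1))\rceil$;
   - let $\Delta_l$ be the average of $N_l$ independent copies of $\mathrm{Correct}(l,\xi)-\mathrm{Correct}(l+1,\xi)$, each with a fresh sequence $\xi$.
5. **Return** $\hat c=(\bar x_K+\sum_l\Delta_l)/K$.

**Algorithm 2** $\mathrm{Correct}(l,\xi)$.

1. Set $\rho=0$. If $l=J+1$, return $0$.
2. Split $\{1,\dots,K\}$ into consecutive blocks of length $2^l$, the last possibly shorter.
3. **For** each block $I$ in order, draw $k$ uniformly from $I$ and set
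$$\rho\leftarrow\rho+|I|\big(g_{\xi_k}(\tilde x_{k-1}+\rho)-g_{\xi_k}(y_k)\big).$$
4. **Return** $\rho$.

**Remark 3.1.** The table holds $O(Q)$ vectors and is discarded after the task, so storage does not grow with the number of tasks. We measure cost in gradient evaluations. A direct implementation also performs $O(QK)$ vector additions.

### 3.2. Theoretical Analysis

Section 3.2.1 examines existing inner loops, Section 3.2.2 analyzes IVR-Reptile, and Section 3.2.3 gives lower bounds. Proofs are deferred to Appendix A. We use Assumptions 3.2 and 3.5 of Yang & Kwok (2022), together with a bound on the gradient at the single point $w$.

**Assumption 3.2.** Each $\nabla\ell_i$ is $M$-Lipschitz, and $\tau:=\alpha KM\in(0,1]$.

**Assumption 3.3.** For every $u$, $\frac1n\sum_i\|\nabla\ell_i(u)-\nabla\mathcal L(u)\|^2\le\sigma^2$. Moreover, $\|\nabla\mathcal L(w)\|\le G$. Here $\sigma,G>0$.

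Let $\mathcal R(Q)$ be the infimum, over inner procedures with at most $Q$ evaluations, of the worst-case error on such tasks in any dimension. Each $g_i$ is $a$-Lipschitz, where $a=\alpha M=\tau/K$. Define

$$
\beta_k=(1+a)^{K-k},\qquad B_1=\frac1K\sum_{k=1}^K\beta_k,\qquad B_2=\frac1K\sum_{k=1}^K\beta_k^2 .
$$

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

#### 3.2.1. Existing Inner Loops

The variance bound in Proposition 3.6 of Yang & Kwok grows exponentially with $K$. A standard recursion gives the exact worst case, which is our baseline.

**Proposition 3.4.** *The worst-case variance of Reptile is $B_2\sigma^2/K$, and $1\le B_2<3.2$.*

Averaging independent runs therefore gives $\mathcal R(Q)\lesssim\sigma^2/Q$ for $Q\ge K$. The next result shows that lengthening the inner loop does not make STORM useful in the worst case.

**Proposition 3.5.** *For every $K$ and $n$, and all $\gamma_2,\dots,\gamma_K\in[0,1]$ that are not all equal to $1$, the worst-case variance of Reptile+STORM is strictly larger than that of Reptile.*

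Methods based on full gradients fail for a different reason. Their bias can be of the same order as the standard deviation they remove.

**Proposition 3.6.** *For even $n$, there is a task with $\|\bar c\|\ge\tau\sigma/(15\sqrt K)$ on which full-batch gradient descent, SVRG and SARAH, started with a full gradient at $w$, all return $0$.*

#### 3.2.2. Variance of IVR-Reptile

**Theorem 3.7.** *Algorithm 1 is mean-preserving, uses at most $11Q$ gradient evaluations, and satisfies*

$$
\mathbb E\|\hat c-\bar c\|^2\lesssim\tau^2\log^2(2K)\left(\frac{\sigma^2}{KQ}+\frac{n^2G^2}{Q^3}\right).
$$

*For every fixed value of its random choices, $\hat c$ is $O(M\log(2K))$-Lipschitz in $w$.*

The last property allows two runs from successive outer iterates to be coupled, as VR-Reptile requires.

#### 3.2.3. Lower Bounds

First, consider procedures that do not see the whole support set.

**Theorem 3.8.** *Suppose an inner procedure accesses at most $q$ distinct support points, where $1\le q<n$, with any number of evaluations. Its worst-case error is at least*

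$$
\frac{B_1^2\sigma^2}{q}\cdot\frac{n-q}{n-1}\cdot\left(1-\frac{2\sigma}{G\sqrt q}\right).
$$

*Conversely, averaging Reptile over the $K$ cyclic shifts of one sequence $\xi_1,\dots,\xi_K$ is mean-preserving and has variance at most $B_1^2\sigma^2/K$. Finally,*

$$
\frac{B_2}{B_1^2}\le\frac\tau2\coth\frac\tau2<1.082 .
$$

Take $q=K$, and let $n/K$ and $G\sqrt K/\sigma$ tend to infinity. The best possible saving over Reptile is then exactly the fraction $1-B_1^2/B_2$, which is below $7.6\%$ for every $K$.

The next theorem shows that both terms in Theorem 3.7 are needed once the whole support set can be seen.

**Theorem 3.9.** *(i) If $n\le Q\le nK/2$, then*

$$
\mathcal R(Q)\gtrsim\min\left\{\frac{\sigma^2}{Q},\frac{\tau^2n^2G^2}{Q^3}\right\}.
$$

*(ii) Let $Q\ge2$ and $d=\lceil\log_2(2Q)\rceil$. If $n\ge2d$ and $K\ge64d^3$, then*

$$
\mathcal R(Q)\gtrsim\frac{\tau^2\sigma^2}{KQd^3}.
$$

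Combining these results answers the question of Section 1.

**Corollary 3.10.** *Let $\alpha=1/(KM)$.*

*(i) If $n\ge22K$ and $G\ge\sigma/\sqrt K$, then $\mathcal R(11K)=\Theta(\sigma^2/K)$.*

*(ii) If $K$ exceeds an absolute constant and $3\log_2K\le n\le K$, then*

$$
\frac{V}{\log^3K}\lesssim\mathcal R(11K)\lesssim V\log^2K,\qquad V=\min\left\{\frac{\sigma^2}{K},\ \frac{\sigma^2}{K^2}+\frac{n^2G^2}{K^3}\right\}.
$$

Thus, up to logarithmic factors, inner variance reduction begins to pay at $K=n\max\{1,G/\sigma\}$. Beyond this point, the best possible gain is a factor of $\min\{K,(\sigma K/(nG))^2\}$.

## 4. Numerical Illustration

We report no training experiments. Table 1 evaluates the closed-form variances from Appendix A on the quadratic task (3), which is the worst case for Reptile.

*Table 1. Variance in units of $\sigma^2/K$, with $\alpha=1/(KM)$.*

| $K$ | Reptile | Reptile+STORM ($\gamma_k=1/2$) | cyclic average | saving over Reptile |
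|---|---|---|---|---|
| 2 | 1.625 | 2.125 | 1.563 | 3.8% |
| 5 | 2.360 | 3.334 | 2.215 | 6.1% |
| 10 | 2.727 | 3.546 | 2.540 | 6.9% |

At $K=5$, the value used by Yang & Kwok, STORM increases the variance by $41\%$. This is consistent with their finding that Reptile+STORM is no faster, although their experiments use Adam in the inner loop and lie outside our assumptions.

## 5. Conclusion

Whether variance can be reduced inside the Reptile loop depends on the number of steps relative to the size of the support set. Well below one pass, Reptile is nearly optimal. Well above it, a factor of up to nearly $K$ can be gained without changing the mean update. The guarantees are worst-case, assume $\alpha KM\le1$, and leave the task-sampling variance unchanged. The constants in Theorem 3.7 are not optimized, and the logarithmic gap in Corollary 3.10 remains open.

## References

Bakhvalov, N. S. On the approximate calculation of multiple integrals. *Vestnik Moskovskogo Universiteta*, 1959.

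Bickel, P. J. and Lehmann, E. L. A minimax property of the sample mean in finite populations. *Annals of Statistics*, 1981.

Charles, Z. and Rush, K. Iterated vector fields and conservatism, with applications to federated learning. In *Algorithmic Learning Theory*, 2022.

Cutkosky, A. and Orabona, F. Momentum-based variance reduction in non-convex SGD. In *Advances in Neural Information Processing Systems*, 2019.

Finn, C., Abbeel, P., and Levine, S. Model-agnostic meta-learning for fast adaptation of deep networks. In *International Conference on Machine Learning*, 2017.

Giles, M. B. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.

Heinrich, S. and Milla, B. The randomized complexity of initial value problems. *Journal of Complexity*, 2008.

Hu, Z., Huang, F., and Huang, H. Optimal underdamped Langevin MCMC method. In *Advances in Neural Information Processing Systems*, 2021.

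Johnson, R. and Zhang, T. Accelerating stochastic gradient descent using predictive variance reduction. In *Advances in Neural Information Processing Systems*, 2013.

Nguyen, L. M., Liu, J., Scheinberg, K., and Takáč, M. SARAH: A novel method for machine learning problems using stochastic recursive gradient. In *International Conference on Machine Learning*, 2017.

Nichol, A., Achiam, J., and Schulman, J. On first-order meta-learning algorithms. arXiv:1803.02999, 2018.

Steele, J. M. An Efron–Stein inequality for nonsymmetric statistics. *Annals of Statistics*, 1986.

Stengle, G. Numerical methods for systems with measurable coefficients. *Applied Mathematics Letters*, 1990.

Wang, L., Huang, K., Ma, T., Gu, Q., and Huang, J. Variance-reduced first-order meta-learning for natural language processing tasks. In *NAACL-HLT*, 2021.

Yang, H. and Kwok, J. T. Efficient variance reduction for meta-learning. In *International Conference on Machine Learning*, 2022.

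## A. Proofs

We write $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$ and $\operatorname{Var}X=\|X-\mathbb EX\|_2^2$. Any $a$-Lipschitz gradient field $g_i=\nabla P_i$ comes from the $M$-smooth loss $\ell_i(u)=-\alpha P_i((w-u)/\alpha)$, so we specify tasks through the $g_i$. Several proofs use the one-dimensional task

$$
g_i(x)=ax+\theta+s_i,\qquad |\theta|\le G,\qquad \sum_is_i=0,\qquad\sum_is_i^2=n\sigma^2. \tag{3}
$$

It satisfies both assumptions. On this task, $x_K=\sum_k\beta_k(\theta+s_{\xi_k})$ and $\bar c=B_1\theta$.

### A.1. Proof of Proposition 3.4

If $X'$ is an independent copy of $X$, then $\operatorname{Var}f(X)=\frac12\mathbb E\|f(X)-f(X')\|^2$. The map $x\mapsto x+\bar g(x)$ is $(1+a)$-Lipschitz, so conditioning on $x_{k-1}$ gives

$$
\operatorname{Var}x_k\le(1+a)^2\operatorname{Var}x_{k-1}+\sigma^2 .
$$

Hence $\operatorname{Var}c\le B_2\sigma^2/K$, with equality on (3). Also, $1\le B_2\le\int_0^1e^{2t}dt<3.2$. ∎

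### A.2. Proof of Proposition 3.5

On (3), recursion (2) gives $m_k=ax_{k-1}+\theta+\zeta_k$, where

$$
\zeta_1=s_{\xi_1},\qquad\zeta_k=\gamma_ks_{\xi_k}+(1-\gamma_k)\zeta_{k-1}.
$$

Thus $\zeta_k=\sum_{j\le k}\pi_{kj}s_{\xi_j}$ for a probability vector $(\pi_{kj})_j$. The variance of the update is $\sigma^2\|\omega\|^2/K^2$, where $\omega_j=\sum_{k\ge j}\beta_k\pi_{kj}$. Since $\beta$ is decreasing,

$$
\langle\omega,\beta\rangle=\sum_k\beta_k\sum_{j\le k}\pi_{kj}\beta_j\ge\|\beta\|^2.
$$

It follows that $\|\omega\|^2\ge\|\beta\|^2+\|\omega-\beta\|^2$. If $k$ is the last index with $\gamma_k<1$, then $\omega_k=\gamma_k\beta_k\ne\beta_k$. Therefore $\|\omega\|^2>\|\beta\|^2=KB_2$. ∎

### A.3. Proof of Proposition 3.6

Take $g_i(x)=a|x|+s_i$, with half of the $s_i$ equal to $\sigma$ and half equal to $-\sigma$. Since $\bar g(0)=0$, the three methods never leave $0$.

For Reptile, $x_k=S_k+A_k$, where $S_k=\sum_{j\le k}s_{\xi_j}$ and $A_k=a\sum_{j<k}|x_j|$. Using $|x_j|\ge|S_j|-A_K$, we get $(1+\tau)A_K\ge a\sum_{j<K}|S_j|$. Hölder's inequality and $\mathbb ES_j^4\le3j^2\sigma^4$ give $\mathbb E|S_j|\ge\sigma\sqrt{j/3}$. As $K-1\ge K/2$,

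$$
\bar c=\frac{\mathbb EA_K}{K}\ge\frac{a\sigma}{2\sqrt3K}\cdot\frac23(K-1)^{3/2}\ge\frac{\tau\sigma}{15\sqrt K}.\qquad∎
$$

### A.4. Proof of Theorem 3.7

Let $r_k=x_k-\tilde x_k$, and define the $a$-Lipschitz maps

$$
R_k(r)=g_{\xi_k}(\tilde x_{k-1}+r)-g_{\xi_k}(y_k).
$$

By (1),

$$
r_k=r_{k-1}+R_k(r_{k-1}),\qquad\|R_k(r_{k-1})\|\le a\|x_{k-1}-y_k\|. \tag{4}
$$

**Lemma A.1.** *For all $k$, $\|x_{k-1}-y_k\|_2\le D:=e\big(\sigma\sqrt K+e(h-1)G\big)$.*

*Proof.* Successive anchors satisfy $y'=y+h\bar g(y)$, so $\|\bar g(y')\|\le(1+ah)\|\bar g(y)\|$. There are at most $K/h$ such transitions. Hence $\|\bar g(y_k)\|\le eG$ and $\|\bar x_{k-1}-y_k\|\le e(h-1)G$.

The anchors are deterministic, so $\tilde x_k-\bar x_k$ is a sum of $k$ independent centered terms, and $\|\tilde x_k-\bar x_k\|_2\le\sigma\sqrt K$. With (4), this gives

$$
\|x_{k-1}-y_k\|_2\le\sigma\sqrt K+e(h-1)G+a\sum_{j<k}\|x_{j-1}-y_j\|_2 .
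$$

The discrete Gronwall inequality and $(1+a)^K\le e$ finish the proof. ∎

**Lemma A.2.** *For $0\le l\le J+1$, $\|\mathrm{Correct}(l,\xi)-r_K\|_2\le2e\,aD\sqrt{2^lK}$.*

*Proof.* For $l=J+1$, this follows from $\|r_K\|_2\le KaD$ and $K\le2^{J+1}$.

Otherwise, let $m=2^l\le K$. Write the blocks as $I_j=(t_{j-1},t_j]$. Let $k_j$ be the index drawn from $I_j$, and let $\rho_j$ be the value of $\rho$ after that block. Then

$$
\rho_j-r_{t_j}=\sum_{i\le j}Z_i+\sum_{i\le j}|I_i|\big(R_{k_i}(\rho_{i-1})-R_{k_i}(r_{k_i-1})\big),
$$

where

$$
Z_i=|I_i|R_{k_i}(r_{k_i-1})-\sum_{k\in I_i}R_k(r_{k-1}).
$$

Given $\xi$, the $Z_i$ are independent and centered. By (4) and Lemma A.1, $\|Z_i\|_2\le|I_i|aD$. The first sum therefore has $L^2$ norm at most $aD\sqrt{mK}$.

Since $k_i$ is independent of $\xi$, we also have $\|r_{k_i-1}-r_{t_{i-1}}\|_2\le maD$. Thus $\varepsilon_j=\|\rho_j-r_{t_j}\|_2$ satisfies

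$$
\varepsilon_j\le aD\sqrt{mK}+\tau maD+a\sum_{i\le j}|I_i|\varepsilon_{i-1}.
$$

Now apply Gronwall's inequality, using $\tau m\le\sqrt{mK}$ and $\prod_i(1+a|I_i|)\le e$. ∎

*Mean.* By (4), $\mathrm{Correct}(0,\xi)=r_K$. The expectations of the $\Delta_l$ telescope to $\mathbb Er_K$. Since $\bar x_K=\mathbb E\tilde x_K$, we obtain $\mathbb E\hat c=\bar c$.

*Cost.* The table costs $n\lceil K/h\rceil\le Q+n\le2Q$ evaluations. One copy at level $l$ costs at most $3K/2^l$. The levels together cost at most $\sum_l3KN_l/2^l\le3Q+6K\le9Q$.

*Variance.* By Lemma A.2, each copy at level $l$ has second moment $O(a^2D^22^lK)$. By independence,

$$
\operatorname{Var}\hat c\lesssim\frac1{K^2}\sum_{l=0}^J\frac{a^2D^22^lK}{N_l}\le\frac{a^2D^2(J+1)^2}{Q}.
$$

Substituting $a=\tau/K$ and $h-1\le nK/Q$ gives the stated bound.

*Lipschitz continuity.* Replace $w$ by $w'$, keep the random choices, and put $\eta=M\|w-w'\|$. The new fields satisfy $\|g_i(x)-g_i'(x')\|\le\eta+a\|x-x'\|$. By Gronwall's inequality, each $\bar x_k$ changes by at most $eK\eta$. So each table entry changes by at most $4\eta$, and each $\tilde x_k$ by at most $4K\eta$.

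A block $I$ then increases $\|\rho-\rho'\|$ by at most $|I|(9\eta+a\|\rho-\rho'\|)$. Each output of Algorithm 2 therefore changes by at most $9eK\eta$, and $\hat c$ changes by $O((J+1)\eta)$. ∎

### A.5. Proof of Theorem 3.8

*Lower bound.* In (3), draw $\theta$ uniformly from $[-G,G]$. Independently, draw $s$ uniformly from the sphere defined by its two constraints. Accessing point $i$ reveals only $\theta+s_i$. Since $s$ is exchangeable, we may assume that the procedure accesses points $1,\dots,q$.

Let $Z=\frac1q\sum_{i\le q}s_i$. Let $v$ be the unit vector proportional to $(n-q,\dots,n-q,-q,\dots,-q)$, with $q$ entries of the first kind. It lies in the zero-sum hyperplane, and $Z=\langle s,v\rangle\sqrt{(n-q)/(nq)}$. The moments of a coordinate on a sphere give

$$
\mathbb EZ^2=\frac{\sigma^2}{q}\cdot\frac{n-q}{n-1},\qquad\mathbb EZ^4\le3(\mathbb EZ^2)^2.
$$

Reflection in $v^\perp$ negates $Z$ and preserves the residuals $s_i-Z$ for $i\le q$. Give the procedure these residuals, $|Z|$, and $Y=\theta+Z$, which together determine its observations.

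Whenever $|Y|\le G-|Z|$, the values $\theta=Y\pm|Z|$ are equally likely given this information. Conditionally on $s$, this event has probability $(1-|Z|/G)_+$. Every estimate of $\theta$ therefore has average squared error at least

$$
\mathbb EZ^2-\frac{\mathbb E|Z|^3}{G}\ge\mathbb EZ^2\left(1-\frac{\sqrt{3\,\mathbb EZ^2}}{G}\right)\ge\mathbb EZ^2\left(1-\frac{2\sigma}{G\sqrt q}\right),
$$

where the first step uses Cauchy–Schwarz. The claim follows from $\bar c=B_1\theta$.

*Cyclic shifts.* Each shift of $\xi$ has the same law as $\xi$, so the average $\hat c$ is mean-preserving. Let $\hat c^{(j)}$ be obtained by resampling $\xi_j$.

Consider a run where this sample has position $k$. The preceding iterate is independent of both versions of the sample, so resampling changes $x_k$ by at most $\sqrt2\sigma$ in $L^2$. It thus changes $x_K$ by at most $\sqrt2\sigma\beta_k$. The sample occupies each position once, which gives $\|\hat c-\hat c^{(j)}\|_2\le\sqrt2\sigma B_1/K$.

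For a square-integrable function of independent variables, the Efron–Stein inequality (Steele, 1986), applied coordinatewise, states that $\operatorname{Var}\hat c\le\frac12\sum_j\|\hat c-\hat c^{(j)}\|_2^2$. Hence $\operatorname{Var}\hat c\le B_1^2\sigma^2/K$.

*The ratio.* With $t=\ln(1+a)$, summing the geometric series gives

$$
B_2/B_1^2=K\tanh(t/2)\coth(Kt/2).
$$

The bound follows from $\tanh(t/2)\le t/2$, from $Kt\le\tau\le1$, and from the monotonicity of $y\coth y$ on $y>0$. ∎

### A.6. Proof of Theorem 3.9

Both parts hide independent signs in regions that the inner loop visits. Fix $v_1,\dots,v_n\in\mathbb R^d$ and $r>0$, and let $S_k=\sum_{j\le k}v_{\xi_j}$. A *cell* is a pair $(I_b,A_b)$, where $I_b\subseteq\{1,\dots,n\}$ and $A_b\subseteq\mathbb R^d$ is nonempty, closed and convex. Suppose there are $N\in[2Q,4Q]$ cells and a number $\nu\ge K/(8N)$ with these properties:

- **(a)** Distinct cells with $I_b\cap I_{b'}\ne\emptyset$ have $\operatorname{dist}(A_b,A_{b'})\ge4r$.
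- **(b)** For each cell, the expected number of $k\le K$ with $\xi_k\in I_b$ and $S_{k-1}\in A_b$ is at least $\nu$.
- **(c)** For each cell, the expected number of $k\le K$ with $\xi_k\in I_b$ and $\operatorname{dist}(S_{k-1},A_b)<2r$ is at most $8\nu$.

For $x=(p,z)\in\mathbb R^d\times\mathbb R$, define

$$
U_b(x)=r^2\left(1-\frac{\operatorname{dist}(p,A_b)^2}{r^2}\right)_+^2\sin\frac zr.
$$

The squared distance to a closed convex set has a $2$-Lipschitz gradient, whose norm is twice the distance. Hence there is an absolute constant $C_0\ge1$ such that $\|\nabla U_b\|\le C_0r$ and $\nabla U_b$ is $C_0$-Lipschitz.

For $s\in\{\pm1\}^N$ and $0<\lambda\le\lambda_0:=1/(128C_0^2)$, put

$$
g_i^s=(v_i,0)+\lambda a\sum_{b:\,i\in I_b}s_b\nabla U_b. \tag{5}
$$

By (a), the terms of this sum have separated supports. Thus $g_i^s$ is a $\lambda C_0a$-Lipschitz gradient field, and it differs from $(v_i,0)$ by at most $\lambda C_0ar$. In particular, Assumption 3.2 holds.

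**Lemma A.3.** *Every inner procedure with at most $Q$ evaluations has error $\gtrsim(\lambda ar)^2/Q$ on one of the tasks (5).*

*Proof.* For all $s$, $\xi$ and $k$, the Reptile path satisfies

$$
\|x_k-(S_k,0)\|\le K\lambda C_0ar\le r/2. \tag{6}
$$

Fix a cell $b$ and all the other signs. Let $g^\pm$ and $x^\pm$ be the fields and paths for $s_b=\pm1$, with the same $\xi$. The difference $\delta_k=x_k^+-x_k^-$ obeys

$$
\delta_k=\delta_{k-1}+\big(g^+_{\xi_k}(x^+_{k-1})-g^+_{\xi_k}(x^-_{k-1})\big)+\kappa_k,\qquad
\kappa_k=2\lambda a\,\mathbf 1\{\xi_k\in I_b\}\nabla U_b(x^-_{k-1}).
$$

The term in parentheses has norm at most $\lambda C_0a\|\delta_{k-1}\|$. Gronwall's inequality gives

$$
\Big\|\delta_K-\sum_k\kappa_k\Big\|\le(e^{\lambda C_0}-1)\sum_k\|\kappa_k\|\le2\lambda C_0\sum_k\|\kappa_k\|.
$$

By (6), $\kappa_k$ vanishes outside the visits counted in (c). Hence $\mathbb E\sum_k\|\kappa_k\|\le16\lambda C_0ar\nu$.

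Again by (6), the last coordinate of $\kappa_k$ is always nonnegative. At the visits counted in (b), it is at least $2\lambda ar\cdot\frac9{16}\cos\frac12\ge\lambda ar/2$. The last coordinate of $\mathbb E\delta_K$ is therefore at least

$$
\lambda ar\nu\left(\tfrac12-32\lambda C_0^2\right)\ge\lambda ar\nu/4 .
$$

Let $F(s)$ be the last coordinate of $\bar c$. We have shown that changing any sign from $-1$ to $+1$ raises $F$ by at least $\lambda ar\nu/(4K)\ge\lambda ar/(32N)$.

Now draw $s$ uniformly. By (a), each evaluation depends on at most one sign, whose index is determined by the query. Reveal that sign to the procedure. Given its randomness and all revealed signs, at least $N-Q\ge N/2$ signs remain independent and uniform.

Each remaining sign has conditional covariance at least $\lambda ar/(64N)$ with $F$. These signs are orthonormal, so Bessel's inequality bounds the conditional variance of $F$ below by

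$$
\frac N2\left(\frac{\lambda ar}{64N}\right)^2\gtrsim\frac{(\lambda ar)^2}{Q}.
$$

No estimate has smaller conditional squared error. Averaging over $s$ proves the lemma. ∎

*Proof of (i).* Take $d=1$ and $v_i=v:=G/2$, so that $S_k=kv$. Set

$$
T=\lceil2Q/n\rceil\le K,\qquad h=\lfloor K/T\rfloor\ge K/(2T),\qquad r=hv/8 .
$$

For $1\le i\le n$ and $0\le m<T$, take the cell with index set $\{i\}$ and interval

$$
\big[mhv,\ (mh+\lceil h/2\rceil-1)v\big].
$$

There are $N=nT\in[2Q,3Q]$ cells. Consecutive intervals are at distance $(\lfloor h/2\rfloor+1)v\ge4r$. Each interval contains $\lceil h/2\rceil$ of the points $S_0,\dots,S_{K-1}$, and its open $2r$-neighborhood contains at most $h$ of them. Thus (a)–(c) hold with $\nu=h/(2n)\ge K/(4N)$.

Choose $\lambda=\lambda_0\min\{1,\sigma/(ar)\}$. The perturbation in (5) has norm at most $\min\{ar,\sigma\}$, and $ar\le G/16$. Hence Assumption 3.3 holds. Finally,

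$$
ar\ge\frac{\tau G}{32T}\ge\frac{\tau nG}{96Q},
$$

and Lemma A.3 gives (i).

*Proof of (ii).* Take $d$ as in the statement. Among the $v_i$, use each of the $2d$ signed coordinate vectors of length $\sigma$ exactly $\lfloor n/(2d)\rfloor$ times, and set the remaining $v_i$ to $0$. Let $\lambda=\lambda_0$ and $r=\sigma\sqrt K/(32d^{3/2})$. For $b\in\{\pm1\}^d$, take

$$
I_b=\{1,\dots,n\},\qquad A_b=\{p:\ b_jp_j\ge2r\text{ for all }j\}.
$$

Then $N=2^d\in[2Q,4Q]$, and (a) holds. The perturbation in (5) is the same for every $i$ and vanishes at $0$, so Assumption 3.3 holds.

The law of $S_k$ is invariant under sign changes of coordinates. The open $2r$-neighborhood of $A_b$ lies in an open orthant, so it is visited at most $K/N$ times in expectation. This is (c) with $\nu=K/(8N)$.

For (b), each coordinate of $S_k/\sigma$ is a symmetric lazy walk on $\mathbb Z$. It moves with a probability $\mu$ satisfying $1/(2d)\le\mu\le1/2$. For $k\ge K/2$, Fourier inversion bounds each of its point probabilities by

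$$
\frac1{2\pi}\int_{-\pi}^{\pi}\big(1-\mu(1-\cos t)\big)^kdt\le\frac1{2\pi}\int_{\mathbb R}e^{-2\mu kt^2/\pi^2}dt=\sqrt{\frac{\pi}{8\mu k}}\le2\sqrt{\frac dK}.
$$

The probability that some coordinate of $S_k$ lies in $(-2r,2r)$ is therefore at most

$$
d\left(\frac{4r}\sigma+1\right)2\sqrt{\frac dK}\le\frac14+\frac14,
$$

where we used $K\ge64d^3$. By symmetry, $\Pr(S_k\in A_b)\ge1/(2N)$. At least $K/4$ integers $k$ lie in $[K/2,K-1]$, which proves (b). Lemma A.3 now gives

$$
\mathcal R(Q)\gtrsim\frac{a^2r^2}{Q}\gtrsim\frac{\tau^2\sigma^2}{KQd^3}.\qquad∎
$$

### A.7. Proof of Corollary 3.10

For (i), use Proposition 3.4 and Theorem 3.8 with $q=11K$. Here $B_1\ge1$, $(n-q)/(n-1)\ge1/2$, and $1-2\sigma/(G\sqrt q)\ge1-2/\sqrt{11}>0$.

For the upper bound in (ii), use whichever of Reptile and Algorithm 1 with $Q=K$ has the smaller bound. For the lower bound, both parts of Theorem 3.9 apply with $Q=11K$ once $K$ is large enough. The claim follows because

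$$
V\le\frac{\sigma^2}{K^2}+\min\left\{\frac{\sigma^2}K,\frac{n^2G^2}{K^3}\right\}.\qquad∎
$$
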